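# Toward Guaranteed Coupon Allocation: The $n^{-2/3}$ Threshold for Deterministic Approximate Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

The cascade produced by a coupon campaign may be only $\epsilon$-approximately submodular, that is, within a factor $1\pm\epsilon$ of a monotone submodular function. When $k$ of $n$ elements are selected, known guarantees approach $1-1/e$ only for $\epsilon=o(1/k)$. We determine how much error can be tolerated by an algorithm whose guarantee holds on every run.

For any fixed $\sigma>0$ and $\epsilon\le n^{-2/3-\sigma}$, we obtain the ratio $1-1/e-o(1)$ for coupon allocation policies and for every matroid constraint. The algorithm runs in expected polynomial time with zero error, or deterministically in quasi-polynomial time. For large budgets it runs in deterministic polynomial time.

Conversely, let $k\le n/2$ and $\epsilon\ge n^{\sigma}\max\{1/k,n^{-2/3}\}$. Then deterministic and zero-error algorithms need $2^{n^{\Omega(1)}}$ queries to beat the trivial ratio $k/n+o(1)$. Since algorithms that may fail tolerate $\epsilon=o(n^{-1/2})$, they cannot be efficiently derandomized.

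## 1 Introduction

A company that gives coupons to a few members of a social network hopes that their purchases will spread. If the expected cascade is submodular, the company can compute a $(1-1/e)$-approximate campaign. Tang [2018] asked what survives when the cascade is only $\epsilon$-approximately submodular. The ratio obtained there approaches $1-1/e$ only when $\epsilon$ is much smaller than the reciprocal of the number of users.

The same barrier appears throughout the literature. A solution with $k$ elements is assessed one marginal value at a time, so $k$ errors accumulate. Known hardness, however, starts only at $\epsilon\approx n^{-1/2}$ [Horel and Singer, 2016].

We ask how large $\epsilon$ can be if, as with the greedy algorithm, the answer must be good on every run. The answer lies strictly between these two bounds. Our contributions are as follows.

(1) For $\epsilon\le n^{-2/3-\sigma}$ we achieve $1-1/e-o(1)$, both for policies over a down-closed polytope (Theorem 1) and for independent sets of a matroid (Theorem 2). The main step finds large blocks on which the function can be *verified* to be almost linear. Within a block, errors accumulate only as a square root.

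(2) These algorithms take expected polynomial time with zero error, or deterministic quasi-polynomial time. For large budgets, including $k=\Omega(n)$, deterministic polynomial time suffices (Theorem 3).

(3) The exponent $2/3$ is optimal (Theorem 4). For every cardinality bound $k\le n/2$, the threshold is $\max\{1/k,n^{-2/3}\}$ up to a factor $n^{o(1)}$.

Table 1 collects the main notation.

**Table 1: Symbols.**

| Notation | Meaning |
|---|---|
| $N$ | the ground set, of size $n$ |
| $f,\ g$ | the oracle and the submodular function it approximates |
| $\psi[R]$ | the expectation of $\psi$ on a random set $R$ |
| $\hat\psi$ | the estimate of $\psi$ obtained by using $f$ in place of $g$ |
| $V^*,\ V$ | the best value of a policy, and an upper bound on it |
| $h$ | the marginal value with respect to the current solution |
| $\rho(B\mid Z)$ | a computable bound on the nonlinearity of a block $B$ |

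## 2 Related Work

Horel and Singer [2016] show that greedy achieves $1-1/e-O(k\epsilon)$ under a cardinality constraint. They also show that constant ratios need exponentially many queries when $\epsilon\ge n^{-1/2+\sigma}$. Tang [2018] treats a partition matroid together with budget constraints. For general matroids, Aggarwal [2026] obtains $1-1/e$ with a randomized algorithm, losing $O(k)$ times the additive oracle error. Stochastic noise is a different and more forgiving model [Hassidim and Singer, 2017]. With an exact oracle, Buchbinder and Feldman [2024] show that deterministic algorithms approach $1-1/e$ over every matroid.

We use several known ideas.

- Feige, Feldman and Talgam-Cohen [2017] learn a nearly linear function from Hadamard queries; see also Dwork and Yekhanin [2008]. Lemma 1 adds that, for a submodular function, the same queries certify near-linearity. It was suggested by Razborov's [1992] theorem that a few cuts control a submodular function everywhere.
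- Our outer algorithms adapt continuous greedy [Calinescu et al., 2011] and the colored local search of Buchbinder and Feldman [2024], which builds on Filmus and Ward [2014]. Maintaining distributions of small support follows Buchbinder and Feldman [2016].
- Our lower bound hides a random set, as Horel and Singer do, and uses Shepard's [1968] interpolation formula. Interpolating a query transcript also gives a polynomial deterministic lower bound for exact oracles [arXiv:2612.21633].

## 3 Preliminaries

### 3.1 Submodular Functions and Lotteries

Throughout, $g:2^N\to\mathbb R_{\ge0}$ is monotone and submodular with $g(\emptyset)=0$. We may query, on any set, a function $f$ satisfying $(1-\epsilon)g\le f\le(1+\epsilon)g$. We write $\psi(X\mid Y)=\psi(X\cup Y)-\psi(Y)$, and $w(X)=\sum_{v\in X}w_v$ for a vector $w$.

A *lottery* is a random subset $R$ of $N$. Its *marginals* are the numbers $\Pr[v\in R]$. It is *$p$-thin* if all marginals are at most $p$, and *explicit* if its outcomes and their probabilities are listed. Different lotteries in one expression are independent.

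By Carathéodory's theorem, an explicit lottery can be *compressed* to at most $n+2$ outcomes. This preserves its marginals and the expectation of any one given function, and takes time polynomial in $n$ and the number of outcomes.

We use four standard facts.

- **(F1)** Let $h$ be monotone submodular with $h(\emptyset)=0$. If a random subset $A'$ of $A$ contains each element of $A$ with probability at least $p$, then $h[A']\ge p\,h(A)$.
- **(F2)** If the marginals of $R$ lie in a matroid polytope, then $g[R]$ is at most $e/(e-1)$ times the best value of an independent set [Calinescu et al., 2011].
- **(F3)** If $t^{-1}\mathbf 1_U$ lies in a matroid polytope for an integer $t$, then $U$ can be partitioned into $t$ independent sets in polynomial time [Edmonds, 1965].
- **(F4)** Let $A,A'$ be bases and let $A_1,\dots,A_t$ partition $A$. Then $A'$ has a partition $A_1',\dots,A_t'$ such that every $(A\setminus A_i)\cup A_i'$ is a base [Greene and Magnanti, 1975]. Matroid partitioning finds it in polynomial time.

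### 3.2 The Coupon Model

In the model of Tang [2018], $N$ consists of user-coupon pairs $[vd]$. A user $v$ whose largest coupon is $d$ becomes a seed independently with probability $p_v(d)$, and then costs $d$. The expected cascade of an allocation $S$ is $f(S)$.

We assume that $p_v(d)$ is nondecreasing in $d$. We also assume that the cascade of a seed set is within $1\pm\epsilon$ of a monotone submodular function that vanishes on $\emptyset$. Then $f$ has the form above. Indeed, after fixing a uniform adoption threshold for each user, the map from allocations to seed sets preserves unions.

## 4 Problem Statement

Let $P\subseteq[0,1]^N$ be a down-closed polytope that contains the unit vectors and has a linear optimization oracle. A lottery is *feasible* if its marginals lie in $P$.

> **P.1** Find an explicit feasible lottery $R$ maximizing $f[R]$.

> **P.2** Given the independence oracle of a loopless matroid with polytope $P$, find an independent set $S$ maximizing $f(S)$.

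Consider coupon allocation with expected budget $K$, where each single pair is affordable. Take
$$P=\Big\{y\ge0:\ \sum_d y_{vd}\le1\ \ \forall v,\quad \sum_{v,d}y_{vd}\,p_v(d)\,d\le K\Big\}.$$
Every coupon policy is a feasible lottery. Conversely, in each outcome of a feasible lottery we may keep only each user's largest coupon. This preserves the cascade and gives expected cost at most $K$. So P.1 contains Tang's main problem.

An algorithm is *zero-error* if it may use random bits but meets its guarantee on every run. Running time counts oracle calls and arithmetic operations.

Let $V^*$ be the maximum of $g[R]$ over feasible lotteries. For P.2, let $\mathrm{OPT}$ be the maximum of $g$ over independent sets. Our algorithms have $\epsilon=o(1)$, so it suffices to prove their guarantees for $g$.

## 5 An Approximate Solution

Fix $\sigma>0$ and let $n$ be large. We may assume $\sigma\le1/10$ and $\epsilon=n^{-2/3-\sigma}$. For now, assume that we know a number $V\ge V^*>0$. Let $m$ be the power of two in $[n^{1/3+\sigma},2n^{1/3+\sigma})$, and put
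$$\beta=n^{-\sigma/4},\qquad \tau=n^{\sigma/4}\epsilon V,\qquad q=\lceil n^{2/3+2\sigma/3}\rceil .$$
Note that $q\tau=O(n^{-\sigma/12})V$. The notation $\tilde O$ hides powers of $\log n$.

The current solution will be an explicit feasible lottery $T$ with polynomially many outcomes. Define
$$\phi(X)=g[T\cup X],\qquad h(X)=\phi(X)-\phi(\emptyset).$$
For a lottery $Z$, let $\phi_Z(X)=\phi[Z\cup X]$ and $h(X\mid Z)=\phi_Z(X)-\phi_Z(\emptyset)$. All these functions are monotone and submodular. For every feasible $R$,
$$h[R]\le V,\qquad \phi[R]\le 2V,\qquad \phi(N)\le nV. \tag{1}$$

### 5.1 Learning One Block

Fix a set $B$, called a *block*, and an explicit lottery $Z$. Write $\psi=\phi_Z$. The *value of the cut* $(A,B\setminus A)$ is
$$\psi(A)+\psi(B\setminus A)-\psi(B)-\psi(\emptyset)\ \ge 0 .$$

Let $s$ be the least power of two with $s\ge|B|$. Let $H$ consist of $|B|$ columns of the Sylvester–Hadamard matrix of order $s$, indexed by $B$. The signs in row $i$ define a *Hadamard cut* $(A_i,B\setminus A_i)$, where $A_i$ holds the positive entries. Let $\kappa$ be the largest value of a Hadamard cut, and $\hat\kappa$ the largest estimated value. Define
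$$\rho(B\mid Z)=\hat\kappa+12\epsilon\,\hat\psi(B).$$
Each cut is estimated within $4\epsilon\psi(B)$, so
$$\kappa+2\epsilon\psi(B)\le\rho(B\mid Z)\le\kappa+22\epsilon\psi(B). \tag{2}$$
For the same reason, the cut attaining $\hat\kappa$ has true value at least $\rho(B\mid Z)-22\epsilon\psi(B)$.

**Lemma 1.** *We can compute $w\in\mathbb R^B$ such that $|h(X\mid Z)-w(X)|\le\rho(B\mid Z)\sqrt{|X|}$ for all $X\subseteq B$.*

*Proof.* Put $b_i=\hat\psi(A_i)-\hat\psi(B\setminus A_i)$ and $w=H^{\top}b/s$. Order $B$ with $X$ first, and let $a$ be the vector of successive marginal values of $\psi$. Then $a(X)=h(X\mid Z)$ and $a(B)=h(B\mid Z)$. By submodularity, $a(A)\le h(A\mid Z)$ for all $A\subseteq B$.

The slacks of this inequality at $A_i$ and at $B\setminus A_i$ are nonnegative, and they sum to the value of the cut. Hence
$$|(Ha)_i-b_i|\le\kappa+2\epsilon\psi(B)\le\rho(B\mid Z).$$
Since $H^\top H=sI$, we get $\|a-w\|_2\le\|Ha-b\|_2/\sqrt s\le\rho(B\mid Z)$. The Cauchy–Schwarz inequality finishes the proof. ∎

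### 5.2 Finding Almost Linear Blocks

**Lemma 2.** *Suppose $p\mathbf 1_U\in P$ and $|U|>m/p$. We can find an explicit $p$-thin lottery $Z$ on $U$, and at most $m/p$ blocks $B\subseteq U$ that cover at least half of $U$, each with $\rho(B\mid Z)\le\tau$. This takes expected polynomial time with zero error, or deterministic quasi-polynomial time.*

*Proof of the zero-error version.* The conclusion can be checked. So it suffices to give a construction that succeeds with probability $1-o(1)$.

Put $M=\lfloor m/p\rfloor$ and $t=m/8$. Let $Y_j$ be the union of $j$ independent sets, each containing every element of $U$ independently with probability $1/M$. For $j\le2t$ it is $(p/2)$-thin.

The numbers $\omega_j=M^{-1}\sum_{v\in U}h(\{v\}\mid Y_j)$ are nonincreasing. The gain from adding a set is at least the sum of the gains of its elements when each is added last. Thus $\phi[Y_{j+1}]-\phi[Y_j]\ge\omega_{j+1}$, and so $\omega_t\le2V/t$.

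Choose $j$ uniformly from $\{t,\dots,2t-1\}$. Let $Z$ be uniform on $n^2$ independent samples of $Y_j$. By Chernoff's bound, $Z$ is $p$-thin with probability $1-o(1)$. Independently, put each element of $U$ into one of $M$ blocks uniformly at random.

Every cut of a block $B$ has value at most $\sum_{v\in B}h(\{v\}\mid Z)-h(B\mid Z)$. Therefore
$$\mathbb E\kappa\le\mathbb E(\omega_j-\omega_{j+1})\le 2V/t^2\le\epsilon V .$$
By (1) and (2), $\mathbb E\rho(B\mid Z)\le45\epsilon V=o(\tau)$. So a given block has $\rho>\tau$ with probability $o(1)$. Since $\mathbb E|B|^2\le2(|U|/M)^2$, Cauchy–Schwarz shows that these blocks contain $o(|U|)$ elements in expectation. We discard them. ∎

#### The Deterministic Construction

If blocks have large cuts, splitting them increases their total value. We must then merge blocks to keep their number small. Merging is cheap only if two random blocks overlap little in value. We now make this condition precise and pass it from coarse scales to fine ones.

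Let $R^{(j)}$ be the union of $j$ independent copies of $R$. Let $R^{\langle s\rangle}=R^{(J)}$, where $J$ is geometric with mean $s$. That is, $\Pr[J\ge j]=x_s^j$ with $x_s=s/(s+1)$. For a monotone submodular $\psi$, put
$$c_j=2\psi[R^{(j)}]-\psi[R^{(j-1)}]-\psi[R^{(j+1)}]\ge0,\qquad C_R(x)=\sum_{j\ge1}c_jx^j .$$
With $a=\psi[R]-\psi(\emptyset)$, the $j$th copy adds $a-\sum_{i<j}c_i$ in expectation. Summing with weights $x_s^j$ gives
$$\psi[R^{\langle s\rangle}]-\psi(\emptyset)=s\,\big(a-C_R(x_s)\big). \tag{3}$$
We call $R$ *$\theta$-flat for $\psi$* if $C_R(2/3)\le\theta$. Set $\ell=\lceil(250\ln n)^{1/\sigma}\rceil$ and $t^*=\lceil30\ell\ln n\rceil$.

**Lemma 3.** *Let $0\le\psi\le nV$ be monotone submodular, and let $R$ be $\theta$-flat for $\psi$, where $\theta\ge\epsilon V$. Suppose a lottery $Q$ satisfies*
$$\psi[Q^{\langle2\ell\rangle}]\ge\psi[R^{\langle2\rangle}],\qquad \psi[Q^{\langle\ell\rangle}]\le\psi[R]+3\theta .$$
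*Let $Y$ be the union of two independent copies of $Q^{\langle2\ell\rangle}$. Then $Q$ is $\ell^{\sigma-2}\theta$-flat for the function $X\mapsto\psi[Y\cup X]$.*

*Proof.* Let $c_j$ be the coefficients of $Q$ for $\psi$. Put $x=x_{2\ell}$ and $a'=\psi[Q]-\psi(\emptyset)$. By (3), the hypotheses give $\ell(a'-C_Q(x))\ge a-\theta$ and $\ell(a'-C_Q(x_\ell))\le a+3\theta$. Hence
$$\sum_jc_j(x^j-x_\ell^j)\le4\theta/\ell .$$

Since $x_\ell/x=1-1/(2\ell+2)$, for $j\le t^*$ we have
$$x^j-x_\ell^j\ge \frac{jx^j}{j+2\ell+2}\ge \frac{jx^j}{2t^*}.$$
For $j>t^*$ we have $jx^j\le n^{-9}$. Also $\sum_jc_j\le nV$. Therefore
$$\sum_jc_j\,jx^j\le 8t^*\theta/\ell+n^{-8}V\le250\,\theta\ln n\le\ell^\sigma\theta .$$

Now $Y=Q^{(J)}$ with $\Pr[J=j]=(j+1)x^j(1-x)^2$. The $i$th coefficient of $Q$ for the new function is $\mathbb E\,c_{J+i}$. So in the new value of $C_Q(2/3)$, the weight of $c_j$ is
$$\sum_{i=1}^j(2/3)^i(j-i+1)x^{j-i}(1-x)^2\le3jx^j(1-x)^2\le jx^j/\ell^2 .$$
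Here we used $x\ge8/9$. Combining the last two displays proves the lemma. ∎

Put $p_d=p/(10\ell^d)$ and $\theta_d=3V\ell^{(\sigma-2)d}$. Let $D$ be the largest $d$ with $\theta_d\ge20\epsilon V$. Then
$$\ell^D\le\epsilon^{-1/(2-\sigma)}\le n^{1/3+0.71\sigma}=o(m),\qquad\theta_D\le20\ell^2\epsilon V=o(\tau). \tag{4}$$

To compute with geometric unions we *truncate* them: any geometric count above $t^*$ is replaced by $0$. This does not increase marginals. All estimates in Algorithm 1 use truncated lotteries, $\tilde Z$ denotes the truncation of $Z$, and compression preserves $\hat\psi$.

> **Algorithm 1: Improve$(d,Z,R)$.** Write $\psi=\phi_Z$.
>
> *If $d<D$:*
> 1. Let $Q$ equal $R$ with probability $1/\ell$, and $\emptyset$ otherwise.
> 2. If $\hat\psi[Q^{\langle\ell\rangle}]\ge\hat\psi[R]+2\theta_d$, return $Q^{\langle\ell\rangle}$, truncated and compressed.
> 3. With $Y$ as in Lemma 3, compute $Q'=\text{Improve}(d+1,Z\cup Y,Q)$.
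> 4. Replace $Q$ by the mixture that uses $Q'$ with probability $n^{-3}$ and $Q$ otherwise. Go to Step 2.
>
> *If $d=D$:*
>
> 5. Enlarge a copy of $R$ until every marginal on $U$ equals $p_D$. Cut each outcome into as few pieces as possible of size at most $r=\lceil p_D|U|\rceil$. Give each piece $B$ the probability $\pi_B$ of its outcome.
> 6. If $\sum_B\pi_B\,\rho(B\mid\tilde Z)\le25\theta_D$, **halt all calls**.
> 7. Split each piece along the cut attaining $\hat\kappa$. Let $R'$ equal each side of each $B$ with probability $\pi_B/8$, equal $R^{(2)}$ with probability $7/16$, and be empty otherwise. Return $R'$, compressed.

*Proof of the deterministic version of Lemma 2.* All lotteries below are subsets of $U$. Call an invocation *valid* if $R$ is $p_d$-thin and $\theta_d$-flat for $\phi_Z$, and $Z$ is $4(p_0+\dots+p_{d-1})$-thin. We prove the following by downward induction on $d$.

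**Claim.** *A valid invocation either halts in Step 6, or returns a $p_d$-thin lottery whose $\psi$-value is at least $\psi[R]+\theta_d$.*

The union of $Z$ with any $2p_d$-thin lottery is $p$-thin, hence feasible. An expression involves at most $2D+1$ geometric counts, each exceeding $t^*$ with probability at most $n^{-10}$. So truncation changes values by at most $n^{-8}V$. By (1), the $\psi$-value of a $2p_d$-thin lottery is at most $2V$, and it is estimated within $3\epsilon V$.

*The case $d=D$.* We have $\sum_B\pi_B\le1+p_D|U|/r\le2$. So $R'$ is a well-defined lottery, with marginals at most $p_D/8+7p_D/8$. Applying (1) to the weights $\pi_B/2$ gives $\sum_B\pi_B\phi_{\tilde Z}(B)\le4V$.

If Step 6 does not halt, the chosen cuts therefore have $\pi$-weighted value at least
$$25\theta_D-88\epsilon V-8n^{-8}V\ge20\theta_D .$$
Let $a=\psi[R]-\psi(\emptyset)$. Monotonicity and subadditivity give $\sum_B\pi_B(\psi(B)-\psi(\emptyset))\ge a$. Flatness gives $c_1\le\frac32\theta_D$. Hence
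$$\psi[R']-\psi(\emptyset)\ge\tfrac18(a+20\theta_D)+\tfrac7{16}\big(2a-\tfrac32\theta_D\big)\ge a+1.8\,\theta_D .$$
Compression loses at most $6\epsilon V\le0.3\,\theta_D$.

*The case $d<D$.* We maintain that $Q$ is $p_{d+1}$-thin and that $\psi[Q^{\langle2\ell\rangle}]\ge\psi[R^{\langle2\rangle}]$. After Step 1 the two lotteries in this inequality have the same distribution, because a thinned geometric variable is geometric.

A lottery returned in Step 2 is $p_d$-thin and gains at least $2\theta_d-6\epsilon V\ge\theta_d$. If Step 2 does not return, then $\psi[Q^{\langle\ell\rangle}]\le\psi[R]+3\theta_d$. Since $Y$ is $4p_d$-thin, Lemma 3 shows that the call in Step 3 is valid. Unless that call halts,
$$\psi[Y\cup Q']\ge\psi[Y\cup Q]+\theta_{d+1}.$$

Let $Q_\alpha$ be the mixture with weight $\alpha$ on $Q'$, and put $\Pi(\alpha)=\psi[Q_\alpha^{\langle2\ell\rangle}]$. Differentiating one copy at a time, with $x=x_{2\ell}$, gives
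$$\Pi'(0)=\sum_{j\ge0}(j+1)x^{j+1}(1-x)\Big(\psi[Q^{(j)}\cup Q']-\psi[Q^{(j+1)}]\Big)=2\ell\big(\psi[Y\cup Q']-\psi[Y\cup Q]\big).$$
This is at least $2\ell\theta_{d+1}\ge2\ell V/n$. A geometric variable $J$ of mean $2\ell$ has $\mathbb E\,J(J-1)=8\ell^2$, so $|\Pi''|\le16\ell^2nV$.

Thus Step 4 raises $\psi[Q^{\langle2\ell\rangle}]$ by at least $n^{-4}V$. The invariant is preserved, and the loop ends within $2n^4+1$ iterations. The claim follows.

Now run Improve$(0,\emptyset,\emptyset)$, which is valid. It cannot return, since $\theta_0=3V>2V$. So it halts in Step 6. Every $Q$ has polynomially many outcomes, so the total time is $n^{O(Dt^*)}$, which is quasi-polynomial.

It remains to choose the blocks. By (4), $p_D|U|\ge1$, so $r\le2p_D|U|$. Also by (4), the pieces with $\rho(B\mid\tilde Z)>\tau$ have total weight at most $1/8$. Discard them. For any $U'\subseteq U$ with $|U'|\ge|U|/2$, the remaining pieces satisfy
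$$\sum_B\pi_B|B\cap U'|\ge p_D|U|/2-r/8\ge p_D|U|/4 .$$
So one of them contains at least $p_D|U|/8$ elements of $U'$. Greedy selection therefore covers half of $U$ with at most $4/p_D+1\le m/p$ pieces. We output these together with $\tilde Z$. ∎

### 5.3 From Blocks to Improving Directions

A *bundle* is a list of sets $X_j$ with weights $\mu_j\ge0$ such that $\sum_j\mu_j\le q$ and $\sum_j\mu_j\mathbf 1_{X_j}\in P$. It is *good* if
$$\sum_j\mu_jh(X_j)\ge h[R]-o(V)\quad\text{for every feasible }R .$$
By (1), a bundle with $\sum_j\mu_jh(X_j)\ge V$ is good. For matroids we also require all weights to be $1$. The sets are then disjoint and their union is independent.

**Lemma 4.** *Suppose we know a partition of $N$ and a vector $w$ such that every feasible $R$ meets at most $q$ parts in expectation and satisfies*
$$h[R]-o(V)\le w[R]\le\sum_{\text{parts }B}h[R\cap B]+o(V).$$
*Then we can compute a good bundle in polynomial time.*

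*Proof.* Let $y\in P$ maximize $w\cdot y$. For a matroid, take $y$ integral. Let $R=\{v:y_v\ge\xi\}$ with $\xi$ uniform in $(0,1]$. For each outcome of $R$, list its nonempty intersections with the parts, weighted by the probability of that outcome. ∎

**Lemma 5.** *In polynomial time, $N$ can be partitioned into layers $N_c$, $0\le c\le\lceil\log_2 2n\rceil$, such that $2^{-c}\mathbf 1_{N_c}\in P$, and $y(N_c)=\tilde O(n2^{-c})$ for all $y\in P$.*

*Proof.* Start from $x=\mathbf 1_N$. Repeat $n$ times: add to $x$ a vector $y\in P$ maximizing $\sum_vy_v/x_v$. These maxima are nonincreasing. Since $y_v/x_v\le2\ln(1+y_v/x_v)$, they sum to at most $2n\ln(n+1)$.

The final vector $z=x/(2n)$ lies in $P$ by convexity. It satisfies $z_v\ge1/(2n)$, and $\sum_vy_v/z_v\le4n\ln(n+1)$ for all $y\in P$. Take $N_c=\{v:2^{-c}\le z_v<2^{1-c}\}$. ∎

**Lemma 6.** *A good bundle can be computed within the time bounds of Lemma 2.*

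*Proof.* For each layer with $2^c\le n^{1/3}$, put $p=\beta2^{-c}$. Apply Lemma 2 repeatedly to the uncovered part of the layer, until at most $m/p$ elements remain. Over all layers this produces $\tilde O(1)$ lotteries $Z$.

*Case 1: every $Z$ has $\hat h[Z]\le\sqrt\beta\,V$.* Assign each covered element to the first block containing it, and give it its weight from Lemma 1 for that block. Each resulting part $B$ has an associated lottery $Z_B$. Make every other element $v$ a singleton part, with $Z_B=\emptyset$ and $w_v=\hat h(\{v\})$. Then for all $X$,
$$|h(X\cap B\mid Z_B)-w(X\cap B)|\le\tau\sqrt{|X\cap B|}.$$

Let $R$ be feasible, and consider $\mathbb E\sum_B\sqrt{|R\cap B|}$. A layer with $2^c>n^{1/3}$ contributes $\tilde O(n^{2/3})$ by Lemma 5. Any other layer has $\tilde O(m2^c/\beta)$ parts, so by Cauchy–Schwarz it contributes
$$\tilde O\big(\sqrt{mn/\beta}\big)=\tilde O(n^{2/3+5\sigma/8}).$$
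The total is at most $q$. So $R$ meets at most $q$ parts in expectation, and the expected total error of $w$ is at most $q\tau=o(V)$.

Conditioning on the union of all the $Z$ and using submodularity gives
$$h(X)-\sum_Zh[Z]\le\sum_Bh(X\cap B\mid Z_B)\le\sum_Bh(X\cap B).$$
Since $\sum_Zh[Z]=\tilde O(\sqrt\beta\,V)=o(V)$, Lemma 4 applies.

*Case 2: some $Z$, in layer $N_c$, has $\hat h[Z]>\sqrt\beta\,V$.* Then $h[Z]\ge\sqrt\beta\,V/2$. For P.1, weight each outcome of $Z$ by its probability divided by $\beta$. This is a bundle of value at least $V$.

For a matroid, split $N_c$ into $2^c$ independent sets by (F3). By subadditivity, the set $I$ with the best estimate has $h[Z\cap I]\ge2^{-c}\sqrt\beta\,V/3$. Put $\Upsilon(A)=h[(Z\cap I)\setminus A]$ and $b_j=\sum_{i=0}^{j-1}(1-p)^i$.

We make $t=\lceil1/p\rceil\le q$ picks. Suppose $A$ is the union of the picks so far and $j$ picks remain. Choose the outcome $X$ of $Z\cap I$ that maximizes the estimate of
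$$h(X\setminus A)+b_{j-1}\Upsilon(A\cup X),$$
and pick $X\setminus A$. By (F1), the mean of this expression over $X$ is at least $(1+(1-p)b_{j-1})\Upsilon(A)=b_j\Upsilon(A)$. Estimation loses $O(t\epsilon V)$ per pick. So the picks are disjoint subsets of $I$ with total value at least
$$b_t\Upsilon(\emptyset)-O(t^2\epsilon V)\ge\frac{V}{6\sqrt\beta}-O(n^{-\sigma/2}V)\ge V. \qquad ∎$$

### 5.4 Algorithm Design

The two algorithms below achieve $1-1/e$ up to an additive loss of $o(V)$. This lets us remove the assumption that $V$ is known.

Start with $V=2n\max_vf(\{v\})$, which lies in $[V^*,3nV^*]$. The case $V=0$ is trivial. If the output has $f$-value below $V/10$, then the guarantee (with (F2) for P.2) shows that $V^*\le V/2$, so we halve $V$ and restart. After $O(\log n)$ runs we stop with $V=O(V^*)$.

#### Continuous Greedy

**Theorem 1.** *For fixed $\sigma>0$ and $\epsilon\le n^{-2/3-\sigma}$, P.1 has a $(1-1/e-o(1))$-approximation. It can be computed with zero error in expected polynomial time, or deterministically in quasi-polynomial time.*

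*Proof.* Start from $T_0=\emptyset$. Given $T_i$, compute a good bundle. Form $T_{i+1}$ by independently adding at most one set, namely $X_j$ with probability $\mu_j/q$. Then compress, preserving the expectation of $f$.

By induction the marginals of $T_i$ lie in $(i/q)P$. Compression costs at most $2\epsilon V$ in $g$. An optimal lottery $R$ has $h[R]\ge V^*-g[T_i]$, so
$$g[T_{i+1}]\ge g[T_i]+\frac{V^*-g[T_i]-o(V)}{q}-2\epsilon V .$$
Since $q\epsilon=o(1)$, we get $g[T_q]\ge(1-1/e)V^*-o(V)$. ∎

For comparison, take a bounded number of coupon types and $\epsilon=n^{-2/3-\sigma}$. The ratio of Tang [2018] is then $O(n^{-1/3+\sigma})$.

#### Local Search

**Theorem 2.** *The conclusion of Theorem 1 also holds for P.2.*

*Proof.* Let $L=\lceil\log_2n\rceil$, and replace each element by $L$ parallel copies, one per color. We maintain a base $S$ of this matroid. Let $S_i\subseteq N$ be its elements of color $i$, and let $S_J=\bigcup_{i\in J}S_i$. Let $J(t)$ contain each color independently with probability $t$. Put
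$$\Phi(t)=g[S_{J(t)}],\qquad \Psi(S)=\int_0^1\frac{e^{t-1}}{t}\,\Phi(t)\,dt .$$
The same formula defines a monotone submodular function $\Psi$ on all colored sets. It is a combination of $2^L\le2n$ values of $g$. On bases $\Psi\le LV$, so it is estimated within $L\epsilon V$.

Let $T=S_{J(t)\cup\{i\}}$, where $i$ is a uniform color and $t$ has density $e^{t-1}/(1-1/e)$ on $[0,1]$. Compute a good bundle for $T$. By adding one more set, we may assume that its union is a base $I$. We regard $I$ as made of fresh parallel copies.

*Candidate moves.* By (F4), partition $I$ into sets $I_i$ such that $I_i$ can replace color class $i$ of $S$. Contract the other color classes, and restrict to class $i$ and $I_i$. These two sets are complementary bases of this minor, so they are also bases of its dual.

Apply (F4) in the dual to the partition of $I_i$ induced by the bundle, and take complements. We obtain at most $L(q+1)$ pairs $(X,Y)$ such that replacing $Y$ by $X$ in $S$ gives a base. The sets $X$ refine the bundle, and the sets $Y$ refine the color classes.

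A *move* replaces $Y$ by $X$ and gives all of $X$ one color. If some move raises $\hat\Psi$ by at least $3L\epsilon V$, we make it and compute a new bundle. Each move raises $\Psi$ by at least $L\epsilon V$, so there are at most $1/\epsilon$ moves. At termination, no move raises $\Psi$ by more than $5L\epsilon V$.

*Analysis.* By submodularity, a move gains at least the marginal value of the colored $X$ on $S$, minus $\Psi(Y\mid S\setminus Y)$. Averaged over the color of $X$, the first term equals $(1-1/e)h(X)$. Since the bundle is good and $h$ is subadditive, these terms sum to at least
$$(1-1/e)(\mathrm{OPT}-g[T])-o(V).$$

Within a color class, the second terms sum to at most the loss from deleting the whole class. Since $\Phi'(t)=\sum_i\mathbb E\,g(S_i\mid S_{J(t)\setminus\{i\}})$, they total at most $\int_0^1e^{t-1}\Phi'(t)\,dt$. The same formula for $\Phi'$ gives
$$(1-1/e)\,g[T]\le\int_0^1e^{t-1}\Big(\Phi(t)+\frac{\Phi'(t)}{L}\Big)dt\le\int_0^1e^{t-1}\Phi(t)\,dt+\frac VL .$$
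Finally, $\int_0^1e^{t-1}(\Phi+\Phi')\,dt=\Phi(1)$, which is the value of the output. Summing over all pairs yields
$$(1-1/e)\,\mathrm{OPT}-\Phi(1)\le5L^2(q+1)\epsilon V+V/L+o(V)=o(V). \qquad ∎$$

## 6 Extension: Deterministic Polynomial Time for Large Budgets

We now assume that $\lambda^{-1}\mathbf 1_N\in P$ for a fixed integer $\lambda$. This covers cardinality bounds $k\ge n/\lambda$, and matroids whose ground set is a union of $\lambda$ independent sets. It also covers coupon problems with boundedly many coupon types whose budget is a constant fraction of the total cost of all pairs.

Now $\phi\le\lambda V$, so every estimate of $\phi$ has error at most $\eta=\lambda\epsilon V$. We freely add dummy elements of zero marginal value.

**Lemma 7.** *In deterministic polynomial time, any $A\subseteq N$ can be split into an ordered list of $\tilde O(m)$ blocks with*
$$\sum_B\rho(B\mid C_B)\sqrt{|B|}=\tilde O(n^{-\sigma/2}V),$$
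*where $C_B$ is the union of the blocks preceding $B$.*

*Proof.* Pad $A$ and split it into blocks $B_1,\dots,B_m$ of size $r$, where $r\le2n/m$ is a power of two. If $r=1$, all cuts have value zero and we stop. Otherwise every nontrivial Hadamard cut is balanced.

For $t<m$, take such a cut $(X,X')$ of $B_t$ and a fixed halving $(Y,Y')$ of $B_{t+1}$. Try replacing these two blocks by $X\cup Y$ and $X'\cup Y'$, in either order. Accept if $\hat\phi(B_1\cup\dots\cup B_t)$ rises by at least $3\eta$. No other prefix changes, so the sum of $\phi$ over prefixes rises by at least $\eta$. Hence the search ends after at most $m/\epsilon$ moves.

At the end, put $C=C_{B_t}$ and $a_t=h(B_t\mid C)$. Local optimality and submodularity give
$$2a_t+10\eta\ge h(X\cup Y\mid C)+h(X'\cup Y'\mid C)\ge h(X\mid C)+h(X'\mid C)+a_{t+1}.$$
So the largest Hadamard cut value $\kappa_t$ of $B_t$ satisfies
$$0\le\kappa_t\le a_t-a_{t+1}+10\eta .$$
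By monotonicity this also holds for $t=m$, with $a_{m+1}=0$.

Since $\sum_ta_t\le\lambda V$, it follows that $a_{m/2+1}\le2\lambda V/m+5m\eta$. Telescoping and (2) give
$$\sum_{t>m/2}\rho(B_t\mid C_{B_t})=O(V/m+m\eta).$$

Keep the last $m/2$ blocks. Repeat on the union of the first $m/2$, with block size $r/2$. This does not change $C_B$ for the blocks already kept. The total is $\tilde O\big(\sqrt{n/m}\,(V/m+m\eta)\big)=\tilde O(n^{-\sigma/2}V)$. ∎

**Theorem 3.** *If $\lambda^{-1}\mathbf 1_N\in P$ for a fixed $\lambda$, then the guarantees of Theorems 1 and 2 can be achieved in deterministic polynomial time.*

*Proof.* It suffices to compute a good bundle. Put $b=\lceil\ln\ln n\rceil$. We maintain a partition of $N$ into groups, initially the single group $N$. Let $W=\sum_Ah(A)$ be the total value of the groups.

In one round, apply Lemmas 7 and 1 to every group $A$. This gives blocks and a vector $w$. Then deal the blocks of $A$ into $b$ piles, putting each block on the pile where its estimated marginal value is largest. Let $W'_A$ be the total value of these piles, and let $W'=\sum_AW'_A$.

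Stop if $\hat W'\ge2\lambda V$ or $\hat W'\le\hat W+V/b$. Otherwise the piles become the new groups. There are $O(\lambda b)$ rounds, so there are always at most $b^{O(\lambda b)}=n^{o(1)}$ groups.

Suppose $\hat W'\ge2\lambda V$. Then the piles, with weights $1/\lambda$, form a bundle of value at least $V$. For a matroid, we instead intersect the piles with the best of the $\lambda$ independent sets given by (F3).

Otherwise, let $Z_A$ be the least valuable pile of $A$. The dealing rule and submodularity give
$$\sum_{B\subseteq A}h(B\mid Z_A)\le W_A'+\tilde O(m\eta).$$
For $X\subseteq B$, submodularity gives $h(B\mid Z_A\cup X)\ge h(B\mid Z_A\cup C_B\cup X)$. Therefore
$$h(X\mid Z_A)\le h(X\mid C_B)+h(B\mid Z_A)-h(B\mid Z_A\cup C_B).$$
Over the blocks of $A$, the subtracted terms telescope to $h(A)-h(Z_A)$. So for every $X\subseteq N$,
$$h(X\cap A)\le\sum_{B\subseteq A}h(X\cap B\mid C_B)+W'_A-h(A)+2h(Z_A)+\tilde O(m\eta).$$

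Now sum over $A$. We have $W'-W\le o(V)$ and $\sum_Ah(Z_A)\le W'/b=o(V)$. By Lemma 7, the total error of $w$ is $n^{-\sigma/2+o(1)}V$. Thus
$$h(X)-o(V)\le w(X)\le\sum_Bh(X\cap B)+o(V).$$
There are at most $mn^{o(1)}\le q$ blocks, so Lemma 4 applies. ∎

## 7 A Matching Lower Bound

We answer every query with a function of its size alone, and then hide a valuable random set $O$. The fluctuations of $|S\cap O|$ on the queried sets are canceled by a correction term. This term is smooth enough to preserve submodularity. The parameters of Sections 5 and 6 are not used here.

**Lemma 8.** *Let $\mathcal F$ be a nonempty family of at most $2^{b-1}$ sets, and let $r>0$. Suppose $\xi:\mathcal F\to\mathbb R$ satisfies*
$$|\xi(S)-\xi(S')|\le\Gamma\sqrt{1+|S\triangle S'|/r}.$$
*Then there is a smooth $\zeta:[0,1]^N\to\mathbb R$ with $|\zeta(\mathbf 1_S)-\xi(S)|\le3\Gamma$ for all $S\in\mathcal F$, and*
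$$|\zeta|\le\max|\xi|,\qquad|\partial_u\zeta|\le6b\Gamma/r,\qquad|\partial_u\partial_v\zeta|\le21b^2\Gamma/r^2 .$$

*Proof.* The function $\Delta_S(x)=r+\|x-\mathbf 1_S\|_1$ is affine on the cube, with slopes $\pm1$. Define
$$\pi_S=\frac{\Delta_S^{-b}}{\sum_{S'}\Delta_{S'}^{-b}},\qquad\zeta=\sum_S\pi_S\,\xi(S).$$
Clearly $|\zeta|\le\max|\xi|$.

Fix $x$, and let $S^*$ attain $\Delta=\min_S\Delta_S(x)\ge r$. Since $\pi_S\le(\Delta_S/\Delta)^{-b}$, separating the terms with $\Delta_S>2\Delta$ gives
$$\sum_S\pi_S\Delta_S/\Delta\le2+|\mathcal F|\,2^{1-b}\le3 .$$
Also $r+|S\triangle S^*|\le2\Delta_S$. By Jensen's inequality,
$$\sum_S\pi_S|\xi(S)-\xi(S^*)|\le3\Gamma\sqrt{\Delta/r}. \tag{5}$$
At a point of $\mathcal F$ we have $\Delta=r$, which gives the interpolation bound.

The first derivatives of $-b\ln\Delta_S$ are at most $b/\Delta$ in absolute value, and its second derivatives are at most $b/\Delta^2$. Differentiating the normalized weights gives
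$$|\partial_u\pi_S|\le\frac{2b}{\Delta}\,\pi_S,\qquad|\partial_u\partial_v\pi_S|\le\frac{4b^2+b^2+2b}{\Delta^2}\,\pi_S\le\frac{7b^2}{\Delta^2}\,\pi_S .$$
The weights sum to one, so we may subtract the constant $\xi(S^*)$ before differentiating $\zeta$. Now (5) and $\Delta\ge r$ give both derivative bounds. ∎

**Theorem 4.** *Fix $\sigma>0$, let $n$ be large, and put $\Lambda=n^{\sigma/10}$. Suppose that $k\le n/2$ and*
$$n^\sigma\max\{1/k,\,n^{-2/3}\}\le\epsilon<1 .$$
*Consider a deterministic or zero-error algorithm for P.1 or P.2 under the cardinality bound $k$. If its ratio exceeds $k/n+5/\Lambda$, then on some input every terminating run queries or outputs more than $2^\Lambda$ sets.*

*Proof.* Define $\chi(t)=k/\Lambda+2k\big(1-e^{-t/(\Lambda k)}\big)$. Let $g_0(\emptyset)=0$, and for nonempty $X$ let
$$g_0(X)=\min\big\{k,\ \tfrac kn|X|+\chi(|X|)\big\}.$$
This function is monotone submodular. By concavity, every feasible set or lottery has $g_0$-value at most $(k/n+3/\Lambda)k$.

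Suppose some run on $g_0$ queries or outputs at most $2^\Lambda$ sets. We construct an $\epsilon$-approximately submodular $f$ that agrees with $g_0$ on these sets and has optimum at least $(1-2/\Lambda)k$. The same run then occurs on $f$ with positive probability. Its ratio is at most $k/n+5/\Lambda$, a contradiction.

*The hidden set.* Let $\mathcal F$ consist of $\emptyset$ and the sets of the run that have size at most $\Lambda k$. Put
$$\eta=\max\{1,kn^{-2/3}\},\qquad r=\Lambda^4\sqrt{k\eta},\qquad\Gamma=5\Lambda^{5/2}\eta .$$
Then $\eta\le\epsilon k\Lambda^{-10}$, and in particular $k\ge\Lambda^{10}$. Also $kr/n\le\Lambda^4\eta^2$, because $k\le\eta n^{2/3}$.

Let $O$ contain each element independently with probability $k/n$, and put $\xi(S)=|S\cap O|-k|S|/n$. By Bernstein's inequality, each pair $S,S'\in\mathcal F$ satisfies
$$|\xi(S)-\xi(S')|\le\sqrt{6\Lambda k|S\triangle S'|/n}+2\Lambda\le\Gamma\sqrt{1+|S\triangle S'|/r}$$
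with probability at least $1-2e^{-3\Lambda}$. By a union bound and Chebyshev's inequality, we can fix $O$ so that this holds for all pairs and $|O|\ge(1-1/\Lambda)k$.

Apply Lemma 8 with $b=\Lambda+2$. We have $\Gamma\le5\epsilon k\Lambda^{-7.5}$ and $\Gamma/r\le5\Lambda^{-6.5}$. Comparing with $\xi(\emptyset)=0$ gives $\max|\xi|\le\Gamma(1+\Lambda k/r)$. Hence
$$|\zeta|=O(k\Lambda^{-5.5}),\qquad|\partial_u\zeta|=O(\Lambda^{-5.5}),\qquad|\partial_u\partial_v\zeta|=O(\Lambda^{-3.5}/k). \tag{6}$$

*The submodular function.* Put
$$\tilde g(X)=|X\cap O|-\zeta(\mathbf 1_X)+\chi(|X|).$$
By (6), $\tilde g\ge k/(2\Lambda)$ everywhere, and $\tilde g(X)\ge k$ whenever $|X|\ge\Lambda k$.

On $[0,\Lambda k+2]$ we have $\chi'\ge1/(4\Lambda)$ and $\chi''\le-1/(4\Lambda^2k)$. These bounds dominate those in (6). So $\tilde g$ is monotone and submodular on every face $\{X,X+u,X+v,X+u+v\}$ with $|X|<\Lambda k$. Taking the minimum with $k$ preserves both properties, and makes the function constant on all other such faces.

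Thus $\min\{k,\tilde g\}$ is monotone submodular. It remains so when its value at $\emptyset$ is lowered to $0$. Call the result $g$.

*The oracle.* On a nonempty set of the run,
$$|g-g_0|\le3\Gamma\le\epsilon k/(2\Lambda)\le\epsilon g .$$
This follows from Lemma 8 for sets in $\mathcal F$, and both functions equal $k$ on the larger sets. Let $f=g_0$ on the sets of the run and $f=g$ elsewhere. Then $f$ is $\epsilon$-approximately submodular. A subset of $O$ of size $\min\{k,|O|\}$ has $f$-value at least $(1-1/\Lambda)k-3\Gamma\ge(1-2/\Lambda)k$. ∎

Theorem 4 applies to coupon allocation with one coupon type and certain adoption. Greedy handles $\epsilon=o(1/k)$ [Horel and Singer, 2016], so Theorems 2 and 4 locate the threshold for every $k\le n/2$.

For comparison, a short smoothing argument shows that the lower bound does not extend to algorithms that may fail.

**Proposition 1.** *If $\epsilon=o(n^{-1/2})$, then a randomized polynomial-time algorithm has expected ratio $1-1/e-o(1)$ under any cardinality constraint.*

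*Proof.* Choose $\delta\to0$ with $\epsilon^2n/\delta\to0$. Let $R_x$ contain each $v$ independently with probability $x_v$. Put $F(x)=f[R_x]$ and $G(x)=g[R_x]$.

Run continuous greedy with sampled gradients of $F$, starting at $x=(\delta k/n)\mathbf 1_N$, for time $1-2\delta$. Throughout, $\sum_vx_v\le k$ and $x_v(1-x_v)\ge\delta k/(2n)$. Since $g(X)\le(1+|X|/k)\,\mathrm{OPT}$, Bessel's inequality for the centered coordinates of $R_x$ gives
$$\sum_vx_v(1-x_v)(\partial_vF-\partial_vG)^2\le\mathbb E\,\big(f(R_x)-g(R_x)\big)^2\le5\epsilon^2\,\mathrm{OPT}^2 .$$
So the gradient error, summed over any $k$ coordinates, is at most $\epsilon\sqrt{10n/\delta}\;\mathrm{OPT}=o(\mathrm{OPT})$.

With polynomially many samples and steps, $G$ therefore grows at rate at least $\mathrm{OPT}-G-o(\mathrm{OPT})$ with high probability. Randomized pipage rounding uses no value queries, and returns a feasible set of expected value at least $G(x)$ [Calinescu et al., 2011]. ∎

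## 8 Conclusion

For algorithms that must succeed on every run, the error threshold of approximate submodular maximization under a cardinality bound $k\le n/2$ is $\max\{1/k,n^{-2/3}\}$, up to a factor $n^{o(1)}$. Below $n^{-2/3}$, the ratio $1-1/e$ is also approachable for all matroids and for coupon policies. For exponents strictly between $-2/3$ and $-1/2$ and $k=n/2$, a good solution can be found by sampling, but guaranteeing one takes $2^{n^{\Omega(1)}}$ queries.

Our deterministic algorithm for general constraints takes quasi-polynomial time. We do not know whether polynomial time is possible without the assumption of Section 6.
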